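# Undecidable Stability and Reachability on Open Sets of Weights for LTI Systems with Neural Network Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether closed-loop verification of a Linear Time-Invariant (LTI) system with a Rectified Linear Unit (ReLU) Neural Network (NN) controller becomes tractable when the weights are generic. We show that it does not. We fix one plant, a delay line with one input and three outputs, and one fully connected architecture. For every Turing machine we compute a ball of parameters in which either every network is globally stabilizing or none is, according to whether the machine halts from every configuration. All weights and biases vary in this ball, including those that are nominally zero. Hence no algorithm decides stability for almost all weights, or even for a dense set of them. For networks of growing width, the radius of the ball is inverse polynomial. We use this to show that safety is also undecidable on open sets of weights, and that multi-step reachable sets cannot be bounded to constant accuracy in smoothed polynomial time unless NP ⊆ BPP. The same results hold for state-feedback Two-Level Lattice (TLL) controllers when all biases and all nonzero weights are perturbed.

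## I. Introduction

A NN controller in a safety-critical loop needs guarantees that hold over many time steps, so it matters which of these guarantees can be computed. Ferlez and Shoukry [1] proved that the one-step reachable set of an LTI system under a TLL controller is computable in polynomial time when the state dimension is fixed. Beyond one step, the worst case is bad. For piecewise-affine systems of fixed dimension, bounded-time reachability is NP-complete [2], and safety and global stability are undecidable [3], [7], [8].

These lower bounds leave an important possibility open. Their reductions store a tape in the digits of a real number, and they read it back with coefficients that exactly undo the coefficients that wrote it. The weights of a trained network satisfy no such identities. One could therefore hope for a verifier that succeeds on almost all weights, or that is fast once the weights are slightly perturbed. Moore [11] conjectured, more broadly, that universal computation in finite-dimensional systems is neither generic nor stable under perturbation.

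In this paper, we show that no such verifier exists. All of our results concern the single closed loop

$$u_t=\mathcal N_\theta(u_{t-1},\,u_{t-105},\,u_{t-108}),\tag{1}$$

where $\mathcal N_\theta$ is a fully connected ReLU NN with 16 hidden layers and bounded output. They are as follows.

*(i)* Global asymptotic stability is undecidable, even under the promise that the answer is the same throughout a given ball of parameters. This holds

- *(a)* for balls of inverse-polynomial radius (Theorem 1); and
- *(b)* within one fixed architecture (Theorem 2).

Thus every algorithm fails on a set of weights of positive measure (Corollary 1).

*(ii)* There is an open set of networks that are not globally stabilizing, although the loop has no periodic orbit besides its equilibrium (Corollary 2).

*(iii)* Under the same kind of promise, safety is undecidable, and bounding the first $T$ reachable sets to constant accuracy is NP-hard (Theorem 3 and Corollary 3).

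The proofs rest on an exact simulation of two stacks by affine maps with unknown coefficients. Passing two numbers through the same map and subtracting removes the unknown bias. A ratio of two such differences can be multiplied and divided by exactly the same unknown gain. A difference of two such ratios also admits exact subtraction, so that popping undoes pushing. These operations must be selected by exactly repeatable control signals. A ReLU layer in which every neuron is inactive supplies them, and it continues to do so under any small change of the weights.

**Related work:** Real-number encodings of stacks appear in [3], [4], and undecidability of reachability for NN loops is proved in [5], [6]. Blondel et al. [7], [8] derived undecidability of stability from Hooper's theorem [19], as we do. Korda [9] and Löfberg [10] carried their result over to NN controllers and to model predictive control. These are all worst-case results about exactly specified coefficients.

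Noise that changes at every step restores decidability for robust systems on compact domains [12]–[14]; our perturbations are constant in time. The robust undecidability result of [16] perturbs trajectories, and the robust simulation of [17] uses an unbounded state space. Cotler and Rezchikov [15] give obstructions to universality for structurally stable diffeomorphisms. Soltanalian [18] shows that parameter noise does not make exact input-output verification of a ReLU NN easy.

We borrow three further ideas. Reading nondeterministic choices from the initial state is used in [2]. Cancelling an offset by sampling twice is standard in circuit design [20]. Keeping an amplified signal bounded by choosing signs is the mechanism of the converters in [21].

## II. Preliminaries

### A. Notation

We write $[a\pm r]$ for $[a-r,a+r]$, $\llbracket x\rrbracket_1$ for the first coordinate of $x$, and $x^+$ for the element-wise ReLU, $\max\{x,0\}$. The norm $\|\cdot\|$ is the max-norm.

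### B. Neural Networks

A fully connected ReLU NN is a composition of hidden layers $z\mapsto(Wz+b)^+$ followed by an affine output layer. Its *architecture* is the list of layer widths. Its parameter vector $\theta$ lists every entry of every $W$ and $b$, and $\mathcal N_\theta$ is the function it computes. The **tolerance ball** $\mathcal U(\theta_0,\delta)$ consists of all real $\theta$ with $\|\theta-\theta_0\|\le\delta$.

### C. Two-Level Lattice Neural Networks

A scalar TLL NN of size $(N,M)$ computes $\max_{j\le M}\min_{i\in s_j}\ell_i$, where $\ell_1,\dots,\ell_N$ are affine *local linear functions* and $s_1,\dots,s_M$ are *selector sets* [1]. Its parameters are the coefficients of the $\ell_i$. For a TLL, the tolerance ball lets every bias and every nonzero weight move by at most $\delta$, while zero weights remain zero.

### D. Two-Stack Machines

A **machine** $\mathcal M$ is a finite directed graph whose vertices are called states. Each edge carries one of the operations $\mathrm{push}_i\,\sigma$, $\mathrm{pop}_i\,\sigma$ or $\mathrm{nop}$, where $i\in\{1,2\}$ is a stack and $\sigma\in\{0,1\}$.

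In a sequence of operations, each pop is matched with the latest unmatched push on the same stack, if there is one. The sequence is **consistent** if matched operations carry the same bit. This holds exactly when the sequence can be executed from some initial contents of two infinite stacks, since the unmatched pops can be placed on the initial stacks in order. A machine is **mortal** if it has no infinite consistent path.

Hooper [19] proved that it is undecidable whether a Turing machine halts from every configuration, where a configuration has an arbitrary state and an arbitrary infinite tape. Store the two halves of the tape on two stacks, using a fixed-length binary code, and replace each transition by a chain of pops and pushes. The resulting machine is mortal exactly when the Turing machine halts from every configuration. Hence *mortality is undecidable*. It is semi-decidable by König's lemma.

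A machine with a designated initial state and accepting state **accepts in $k$ steps** if a consistent path of length $k$ joins them. Such a machine can push end markers and an input word and then simulate a nondeterministic Turing machine. So acceptance is semi-decidable and undecidable. Moreover, every language in NP reduces to machines that either accept in polynomially many steps or do not accept at all.

## III. Problem Formulation

Throughout, $p=35$ and $n=3p+3=108$.

**Definition 1 (Plant).** The plant is $x_{t+1}=Ax_t+Bu_t$, $y_t=Cx_t$. Here $A$ is the $n\times n$ lower shift matrix, $B$ is the first unit vector, and $C$ selects coordinates $1$, $3p$ and $3p+3$. Writing $x_0=(u_{-1},\dots,u_{-n})$, we have

$$x_t=(u_{t-1},\dots,u_{t-n}),\qquad y_t=(u_{t-1},u_{t-3p},u_{t-3p-3}).$$

A controller $F:\mathbb R^3\to\mathbb R$ closes the loop by $u_t=F(y_t)$.

Since $C$ only selects coordinates, a TLL function of $y$ is a state-feedback TLL of the same size, with the same tolerance ball.

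**Definition 2 (Stability).** The loop is **globally asymptotically stable (GAS)** if it has a Lyapunov-stable equilibrium to which all trajectories converge. It is **deadbeat** if, in addition, all trajectories reach that equilibrium by some common finite time.

**Definition 3 (Reachable Sets [1]).** For an initial set $X_0$, let $X_{t+1}=\{Ax+BF(Cx):x\in X_t\}$. An **$\epsilon$-bounding box** of $X_t$ is a box containing $X_t$ whose endpoints differ by less than $\epsilon$ from those of the smallest such box.

We study stability and reachability in their most forgiving form. The algorithm receives a rational $\theta_0$ and $\delta>0$, together with the promise that the answer is the same for all $\theta\in\mathcal U(\theta_0,\delta)$.

## IV. Exact Stacks from Inexact Affine Maps

### A. Ring Programs

We first describe an intermediate model with $p$ real-valued *cells*. An *instruction* is one of the following eleven functions $f(a,b)=\alpha a+\beta b+\gamma$, which we also number $f_1,\dots,f_{11}$.

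| | SET$_\pm$ | DOWN | ONE | UP | COPY$_\pm$ | READ | KEEP | LOAD | TICK |
|---|---|---|---|---|---|---|---|---|---|
| $\alpha$ | 0 | 1/2 | 1 | 5/4 | 0 | 4 | 1 | 0 | 1 |
| $\beta$ | 0 | 1 | 1 | 1 | ±1/100 | 3 | 0 | 0 | 0 |
| $\gamma$ | ±1 | 0 | 0 | 0 | 0 | 0 | 0 | $\zeta$ | $\vartheta$ |

The last four are used only in Theorem 2, which specifies rationals $\zeta,\vartheta\in[-1,1]$. Elsewhere we take $\zeta=\vartheta=0$.

**Definition 4 (Implementation).** An **$\eta$-implementation** changes each coefficient of each instruction by at most $\eta$, except that SET$_\pm$ keep $\alpha=\beta=0$. The changed coefficients are the same at every use of the instruction.

Cells $1,\dots,32$ form four *registers*, each made of eight consecutive cells

$$a^0,\ r^0,\ b^0,\ d^0,\ a^1,\ r^1,\ b^1,\ d^1.$$

Each cell $c$ has a *guard* interval $J_c$. It is $[2,17]$ for $r^0$, $[-17,-2]$ for $r^1$, $[-17,17]$ for the other register cells, and $[-2,2]$ for cells 33, 34 and 35.

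**Definition 5 (Ring Program).** A *round* assigns an instruction to every cell, with SET$_\pm$ in cell 1. A **ring program** is a finite directed graph whose vertices are labelled by rounds. Some vertices may be marked initial or accepting.

Given an implementation, an **execution** of a path $v_1v_2\cdots$ is a sequence $z^0,z^1,\ldots\in\mathbb R^p$ with

$$z^j_c=f(z^{j-1}_c,z^{j-1}_{c-1}),$$

where $f$ is the implemented instruction that $v_j$ assigns to cell $c$. For $c=1$ the arguments are irrelevant. The execution is **tight** if $z_c^j\in J_c$ for all $j,c$, and **loose** if $z^j_c$ is always within distance 1 of $J_c$.

### B. Registers

Fix an $\eta$-implementation with $\eta\le10^{-4}$, and let $\alpha_f,\beta_f$ denote its coefficients. Put

$$\lambda=\frac{\alpha_{\rm UP}}{\alpha_{\rm ONE}},\qquad 
\nu=\frac{\beta_{{\rm COPY}_-}}{\beta_{{\rm COPY}_+}},\qquad 
\omega=\frac{\beta_{\rm ONE}\,\beta_{{\rm COPY}_+}}{\alpha_{\rm ONE}^2}.$$

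Then $\lambda\in[1.2,1.3]$, $\nu\in[-1.1,-0.9]$ and $\omega\in[0.009,0.011]$. The **value** of a register is

$$\xi=\frac{D}{\omega R},\qquad\text{where } R=r^0-r^1,\quad D=d^0-d^1.$$

A **cycle** consists of the following three rounds. Both halves of the register receive the same instructions.

| round | $a$ | $r$ | $b$ | $d$ |
|---|---|---|---|---|
| 1 | SET$_\pm$ | $f$ | $h$ | $f'$ |
| 2 | SET$_\pm$ | ONE | SET$_\pm$ | ONE |
| 3 | SET$_\pm$ | $f''$ | SET$_\pm$ | $f''$ |

The signs of the SET instructions and $f''\in\{\text{UP},\text{DOWN}\}$ are *free choices*. The triple $(f,h,f')$ selects the operation of the cycle.

| operation | $f$ | $h$ | $f'$ |
|---|---|---|---|
| $\xi\mapsto\xi$ | ONE | SET$_\pm$ | ONE |
| $\xi\mapsto\lambda\xi$ | ONE | SET$_\pm$ | UP |
| $\xi\mapsto\xi/\lambda$ | UP | SET$_\pm$ | ONE |
| $\xi\mapsto\xi+1$ | ONE | COPY$_+$ | ONE |
| $\xi\mapsto\xi+\nu$ | ONE | COPY$_-$ | ONE |

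**Lemma 1.**

*(a) Every cycle ends with $a^0=a^1$ and $b^0=b^1$. If it starts that way and $R\ne0$, then it performs its operation exactly, whatever the free choices.*

*(b) Suppose that a starting value and a finite or infinite sequence of operations keep $|\xi|\le5$. Then some initial contents and free choices realize these values and keep all eight cells in their guards.*

*Proof.* (a) The first claim follows from round 3. For the second, subtract the updates of the two halves, so that all constant terms cancel. After round 1, the differences in $r$, $b$ and $d$ are $\alpha_fR$, $\beta_hR$ and $\alpha_{f'}D$. After round 2, they are

$$\alpha_{\rm ONE}\alpha_fR,\qquad 0,\qquad \alpha_{\rm ONE}\alpha_{f'}D+\beta_{\rm ONE}\beta_hR.$$

Round 3 multiplies the first and third by the same nonzero number. Hence

$$\frac DR\ \longmapsto\ \frac{\alpha_{f'}}{\alpha_f}\,\frac DR+\frac{\beta_{\rm ONE}\beta_h}{\alpha_{\rm ONE}\alpha_f},$$

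which gives the five operations.

(b) Let $m_r=(r^0+r^1)/2$ and $m_d=(d^0+d^1)/2$. Start with $m_r=m_d=0$, $R=8$ and $D=8\omega\xi$, and with the value of SET$_+$ in the $a$ and $b$ cells.

We first keep both means in $[-1.2,1.2]$. Consider a round in which the left neighbours of the pair hold a SET value. The mean $m$ becomes $\alpha m\pm1$, up to an error of $4\eta$, and $|\alpha m|\le1.51$. Taking the sign opposite to $m$ gives a new mean of modulus at most $1.01$. This sign is written in the round that produces $m$, and it has no effect on $m$, so the choice is available. The only other case is $m_d$ in round 2 after a COPY. There $|m_d|\le1.01$ beforehand, and the mean of the $b$ cells has modulus at most $0.02$. So $|m_d|\le1.2$ afterwards.

Next we keep $R\in[8,24]$ between cycles. During rounds 1 and 2 we then have $R\in[7.9,30.1]$. In round 3, choose DOWN if $R\ge18$ and UP otherwise. This returns $R$ to $[8,24]$.

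It follows that $r^0=m_r+R/2\in[2,17]$ and $r^1=m_r-R/2\in[-17,-2]$. Between cycles, $|D|\le5\cdot0.011\cdot24$, so $|D|\le3$ at all times by the formulas in (a). The $a$ and $b$ cells stay in $[-2,2]$. All guards therefore hold. ∎

### C. Stacks

**Proposition 1.** *From a machine $\mathcal M$ one can construct, in polynomial time, a ring program with one block for each edge of $\mathcal M$. A path takes 459 rounds to cross a block, and it visits blocks in the order of a path of $\mathcal M$. For every $\eta$-implementation with $\eta\le10^{-4}$:*

*(a) every finite or infinite consistent path of $\mathcal M$ has a tight execution through the corresponding blocks;*

*(b) if a loose execution crosses the blocks of $e_0,e_1,e_2,\dots$, then $e_1e_2\cdots$ is consistent.*

*Proof.* Cells 33–35 always receive SET$_+$. Each stack uses two registers, with values $\xi$ and $\xi'$, and is represented by $S=\xi-\xi'$.

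A *move* consists of three cycles. The first performs one of

$$S\mapsto S,\qquad S\mapsto\lambda S,\qquad S\mapsto S/\lambda,\qquad S\mapsto S+1,\qquad S\mapsto S-1.$$

The scalings act on both registers. Adding 1 to $\xi$ increments $S$, and adding 1 to $\xi'$ decrements it. Each of the other two cycles adds the same freely chosen element of $\{1,\nu\}$ to both registers, which leaves $S$ unchanged.

Put $\Lambda=\lambda^{50}\ge1.2^{50}>9000$. A block consists of 51 moves, which perform

$$\mathrm{push}\ \sigma:\ S\mapsto S/\Lambda+\sigma,\qquad\qquad \mathrm{pop}\ \sigma:\ S\mapsto\Lambda(S-\sigma).\tag{2}$$

A stack that is not being operated on performs identity moves.

Each free choice concerns a single round. So we can represent a block by 459 layers of vertices, with one vertex for each permitted round and with all edges between consecutive layers. Join the last layer for $e$ to the first layer for $e'$ whenever $e'$ can follow $e$ in $\mathcal M$. This graph does not depend on the implementation.

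(a) Choose initial stack contents from which the path can be executed. Represent the contents $\sigma_0\sigma_1\cdots$, read from the top, by $S=\sum_i\sigma_i\Lambda^{-i}$. The maps (2) preserve this representation, and $S\in[0,2]$ after every move.

Start with $\xi'=0$. If $|\xi'|\le2$ before a move, then $|\xi'|\le3$ after its first cycle. Adding whichever of $1,\nu$ has sign opposite to $\xi'$ gives a modulus of at most $\max\{|\xi'|-0.9,\,1.1\}$. Doing this twice restores $|\xi'|\le2$. Thus $|\xi|,|\xi'|\le5$ throughout, and Lemma 1(b) applies to each register.

(b) In a loose execution, $R\ge2$ and $|D|\le36$. Hence $|\xi|,|\xi'|\le2000$ and $|S|\le4000$. By Lemma 1(a), the formulas (2) are exact after the block of $e_0$.

Suppose that $e_1e_2\cdots$ is inconsistent, and take the earliest pop that disagrees with its matching push. All operations on that stack between the two cancel in pairs. So the value of $S$ after the pop differs from its value before the push by $\pm\Lambda$. This is impossible, because $\Lambda>8000$. ∎

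## V. Ring Programs as NN Controllers

### A. A Table of Rules

Fix a ring program. Add a dummy vertex $v_0$, labelled by any round, with edges to all initial vertices. Split each vertex $v$ into a chain of *nodes* $(v,1)\to\dots\to(v,p)$, and replace each edge $v\to v'$ by $(v,p)\to(v',1)$. Finally, add a node $\star$ with the single edge $\star\to(v_0,1)$.

For $q=(v,c)$, let $c(q)=c$, and let $l(q)$ be the number of the instruction that $v$ assigns to cell $c$. Put $c(\star)=p$ and $l(\star)=1$.

Let $Q$ be the number of nodes, and let $\varepsilon=1/(10Q)$. Give the nodes other than $\star$ distinct *levels* $a_q\in[10,11]$ that are multiples of $1/Q$, and put $a_\star=12$.

A *rule* is a box $\Omega_j\subset\mathbb R^3$ together with an affine output $\ell_j$. In this table, $y_1,y_2,y_3$ denote the three coordinates of the controller's input.

| rule | $y_1$ | $y_2$ | $y_3$ | output |
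|---|---|---|---|---|
| $\mathsf G_{qq'}$, for each edge $q\to q'$ | $200+J_{c(q)}$ | $[a_{q'}\pm\varepsilon]$ | $[a_q\pm\varepsilon]$ | $11+2(y_2-a_{q'})/\varepsilon$ |
| $\mathsf I_q$, for each node $q$ | $[a_q\pm3\varepsilon]$ | $[20,32]$ | $[20,32]$ | $20+l(q)$ |
| $\mathsf Z_l$, for $l=1,\dots,11$ | $[20+l\pm\varepsilon]$ | $[181,219]$ | $[181,219]$ | $200+f_l(y_2-200,\,y_3-200)$ |

There is one exception. If $q'=(v,p)$ with $v$ accepting, then $\mathsf G_{qq'}$ is an *alarm rule*, and its output is 500.

The $\mathsf G$ rules guess a path and check its edges and guards. The $\mathsf I$ rules issue instructions, and the $\mathsf Z$ rules carry them out.

Let $\widehat\Omega_j$ be $\Omega_j$ enlarged by $\varepsilon$ on every side. These closed boxes are pairwise disjoint and lie in $[9,220]^3$. On $\widehat\Omega_j$ we have $7\le\ell_j\le340$, except for alarm rules.

**Definition 6 (Faithful Controller).** Let $0<\eta\le\min\{\varepsilon,10^{-4}\}$. A continuous function $F:\mathbb R^3\to[-1,501]$ is **$\eta$-faithful** if:

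- **(F1)** $|F-\ell_j|\le\eta$ on each $\Omega_j$.
- **(F2)** Outside $\bigcup_j\widehat\Omega_j$, $F$ equals a constant $u^*$ with $|u^*|\le\eta$. Outside the enlarged alarm boxes, $F\le400$.
- **(F3)** For each $l$, $F$ takes a single value $\iota_l$ on all boxes $\mathsf I_q$ with $l(q)=l$. On the box $\mathsf Z_l$, $F$ is affine, and it is constant there if $f_l$ is SET$_\pm$.

If instruction $l$ is unused, put $\iota_l=20+l$. By (F1) and (F3), the affine maps

$$(a,b)\mapsto F(\iota_l,200+a,200+b)-200,\qquad |a|,|b|\le19,\tag{3}$$

form an $\eta$-implementation. Executions in the next proposition refer to this implementation.

We group the signal into *frames* of three steps:

$$u_{3k}=g_k,\qquad u_{3k+1}=i_k,\qquad u_{3k+2}=200+z_k.$$

Frame $(j-1)p+c-1$ will hold $z^j_c$. The initial state consists of frames $-p-1,\dots,-1$. Let $X_0$ be the box in which these frames satisfy

$$g_k\in[9,13],\qquad i_k\in[20,32],\qquad z_k\in J_c\ \text{ for } c\equiv k+1 \pmod p,$$

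and also $g_{-p-1}\in[11.5,12.5]$. This box has nonempty interior and does not depend on the program.

**Proposition 2.** *Let $F$ be $\eta$-faithful. Then $x^*=(u^*,\dots,u^*)$ is a Lyapunov-stable equilibrium, and the following hold.*

*(a) A trajectory that never reaches $x^*$ yields an infinite loose execution, whose path is periodic if the trajectory is. If there is no infinite loose execution, then the loop is deadbeat.*

*(b) If a trajectory from $X_0$ has some $u_t>400$, then there is a loose execution from an initial vertex to an accepting vertex.*

*(c) If an infinite tight execution avoids the accepting vertices, then some trajectory has $u_t\ge9$ for all $t$.*

*(d) Suppose that $v_1\cdots v_L$ has a tight execution, $v_1$ is initial, and $v_{L-1}$ is the first accepting vertex. Then some trajectory from $X_0$ has $u_{3(pL-1)}\ge499$.*

*Proof.* Call a time $t$ *live* if $y_t\in\bigcup_j\widehat\Omega_j$. If $t$ is not live, then $u_t=u^*<9$, so $t+1$ is not live either. The state then equals $x^*$ from time $t+n$ on. Near $x^*$ no time is live, so $\|x_t-x^*\|$ does not increase. This proves Lyapunov stability.

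*Parts (a) and (b).* Say that a number has type 0, 1 or 2 if it lies in $[9,13]$, $[19,33]$ or $[180,220]$, respectively. The table shows that, at every live time,

$$\operatorname{type}(u_{t-3p-3})=\operatorname{type}(u_{t-3p})\equiv\operatorname{type}(u_{t-1})+1\pmod 3.\tag{4}$$

The enlarged box containing $y_t$ belongs to a $\mathsf G$, $\mathsf I$ or $\mathsf Z$ rule according as $u_{t-3p}$ has type 0, 1 or 2.

In (a), all times are live. By (4), the types are 3-periodic and increase by one at each step. After shifting time, the rule at time $t$ is therefore of kind $\mathsf G$, $\mathsf I$ or $\mathsf Z$ according as $t\equiv0,1$ or $2\pmod 3$. Put $K=\infty$.

In (b), the time at which $u_t>400$ is live by (F2), and hence so are all earlier times. The initial state has its types in the right order, and the first equality in (4) propagates this order. So the kinds of rules follow the same pattern up to that time, which must have the form $3K$.

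In both cases, consider the enlarged $\mathsf G$ boxes visited at times $3k$ for $0\le k\le K$. They determine a path of nodes $q_{-p-1},\dots,q_{K-p}$ with

$$|g_k-a_{q_k}|\le2\varepsilon.$$

They also place $z_k$, for $0\le k<K$, within $\varepsilon$ of the guard of cell $c(q_{k-p})$. Note that $c(q_k)$ has period $p$. Likewise, the enlarged $\mathsf Z$ box visited at time $3k+2$ places $i_k$ in $[20,32]$.

In (b), these bounds on $i_k$ and $z_k$ also hold for the initial frames, by the definition of $X_0$, and $q_{-p-1}=\star$. In (a), we obtain the bounds for the initial frames by discarding a further initial segment, chosen so that $c(q_0)=1$.

Now let $0\le k\le K-p$. By the bounds just proved, the input $(g_k,i_{k-p},i_{k-p-1})$ at time $3k+1$ lies in the *unenlarged* box $\mathsf I_{q_k}$. Hence $i_k=\iota_{l(q_k)}$ exactly. The next input, $(i_k,200+z_{k-p},200+z_{k-p-1})$, then lies in the unenlarged box $\mathsf Z_{l(q_k)}$. So $z_k$ is the implemented instruction (3) applied to $(z_{k-p},z_{k-p-1})$.

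Thus $z^j_c=z_{(j-1)p+c-1}$ is a loose execution. In (b), it begins at an initial vertex and ends at an accepting one. In (a), it is infinite, and its path is periodic if the sequence $g_k$ is.

Finally, suppose that there is no infinite loose execution. The sets of states in $[-1,501]^n$ for which times $0,\dots,T$ are live are compact and nested, and their intersection is empty. So one of them is empty. Every trajectory enters this cube by time $n$, so the loop is deadbeat.

*Parts (c) and (d).* The execution prescribes nodes $q_k$ and values $z_k$ for $k\ge-p-1$. In (c), we use its first two vertices to fill the initial frames. In (d), we use $\star$, the nodes of $v_0$, the vector $z^0$, and any $z_{-p-1}\in J_p$. Take $i_k=21$ in the initial frames.

It remains to find numbers $g_k\in[a_{q_k}\pm\varepsilon]$ such that

$$g_k=F(200+z_{k-1},\,g_{k-p},\,g_{k-p-1}).\tag{5}$$

This is needed for all $k\ge0$ in (c), and for $0\le k\le pL-2$ in (d). By (F1), equation (5) can be written as

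$$g_{k-p}=a_{q_{k-p}}+\tfrac{\varepsilon}{2}\big(g_k-11-E_k(g_{k-p},g_{k-p-1})\big),$$

where $E_k$ is continuous and $|E_k|\le\eta$. Since $|g_k-11|+\eta\le2$, the right side lies in $[a_{q_{k-p}}\pm\varepsilon]$.

Fix every variable that does not occur on a left side at the centre of its interval. The right sides then define a continuous self-map of a finite or countable product of compact intervals. It has a fixed point by the Schauder–Tychonoff theorem.

Start the loop from the resulting initial frames. By induction, it visits the prescribed unenlarged boxes and produces the values $g_k$, $\iota_{l(q_k)}$ and $200+z_k$. This proves (c). In (d), the initial state lies in $X_0$, and the input at time $3(pL-1)$ lies in an alarm box. ∎

### B. Open Sets of Faithful Networks

**Proposition 3.** *Given a ring program and a rational $\eta$ as in Definition 6, one can compute in polynomial time a fully connected ReLU NN with 16 hidden layers and rational parameters $\theta_0$, and a rational $\delta\ge\eta/\mathrm{poly}(Q)$, such that every network in $\mathcal U(\theta_0,\delta)$ is $\eta$-faithful. The architecture does not depend on $\eta$, $\zeta$ or $\vartheta$. The same holds with a TLL NN in place of the fully connected NN.*

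*Proof.* Put $\tau=2^{-14}\eta$. Let $\rho_j(y)$ be the $\ell^1$ distance from $y$ to the box obtained by enlarging $\Omega_j$ by $\varepsilon/2$. It is a sum of six ReLUs, one for each face.

The first layer computes all of these ReLUs, together with $y^+$. The second layer has one neuron for each rule, with pre-activation

$$\pi_j(y)=\ell_j(y^+)-(2004/\varepsilon)\,\rho_j(y).$$

On $\Omega_j$ we have $\pi_j=\ell_j$. The slopes of $\ell_j$ have modulus at most $4/\varepsilon$, so $\pi_j\le500-(2000/\varepsilon)\rho_j$ everywhere. Outside $\widehat\Omega_j$ we have $\rho_j>\varepsilon/2$ and $\|y\|\le220+\rho_j$. Therefore

$$\pi_j(y)\le-(1+\|y\|)\qquad\text{for } y\notin\widehat\Omega_j.\tag{6}$$

Let $w_0=\sum_j\pm\,\pi_j^+$, with a minus sign exactly for the $\mathsf I$ rules and for the two $\mathsf Z$ rules of SET$_\pm$. On the boxes of these rules, $w_0$ takes one of the 13 values $-21,\dots,-31,-199,-201$. Call these values $\kappa_1,\dots,\kappa_{13}$. The next 13 layers have two neurons each, and compute

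$$w_s=\kappa_s+(w_{s-1}-\kappa_s-2^s\tau)^+-(\kappa_s-2^s\tau-w_{s-1})^+,\qquad s=1,\dots,13.\tag{7}$$

A last hidden layer of two neurons gives the output $|w_{13}|$. This defines $\theta_0$. Since $|w_s-w_{s-1}|\le2^s\tau$, we have

$$|w_s-w_0|\le(2^{s+1}-2)\tau.\tag{8}$$

The depth is constant, and the widths and parameter magnitudes are at most $\mathrm{poly}(Q)$. By induction over the layers, changing all parameters by at most $\delta\le1$ changes each pre-activation, and the output, by at most $\mathrm{poly}(Q)\,\delta\,(1+\|y\|)$. Choose $\delta$ so that this is at most $\tau(1+\|y\|)/221$. The change is then at most $\tau$ on every enlarged box.

Let $F$ be any network in the tolerance ball. By (6), its entire second layer is inactive outside $\bigcup_j\widehat\Omega_j$, so $F$ equals $F(0)$ there. At $y=0$ the nominal value of $w_0$ is zero. On $\widehat\Omega_j$ it satisfies $|w_0|\le\ell_j$, with equality on $\Omega_j$. Together with (8), these facts give (F1), (F2) and the range of $F$.

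Next consider the boxes on which $w_0=\kappa_s$. By (8), both nominal pre-activations in step $s$ of (7) are at most $-2\tau$. That entire layer therefore remains inactive after perturbation. The output is then determined by the parameters of the later layers alone, so it is the same constant on all of these boxes.

Finally, consider one of the remaining boxes $\mathsf Z_l$. We check that every nominal pre-activation has constant sign and modulus greater than $\tau$ there.

- In the first layer, the table shows that every threshold is at distance at least $\varepsilon/2$ from the corresponding side of this box.
- In the second layer, the rule's own pre-activation is at least 60, and all others satisfy (6).
- In the later layers, $w_s\ge59$, while every $\kappa_s$ is negative.

So the perturbed network has a single activation pattern on the box, and it is affine there. This proves (F3).

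For the TLL, associate with each face of $\Omega_j$ the affine *wall* $600+2000d/\varepsilon$, where $d$ is the signed distance to the plane of that face, positive towards the box. Use one selector set for each rule, consisting of $\ell_j$ and its six walls, and one more consisting of the zero function. All $\mathsf I$ rules with the same output share one local linear function.

On $\Omega_j$, its walls are at least 600. Outside $\widehat\Omega_j$, one of them is at most $-(2+\|y\|)$. With $\delta=\eta/1000$, each local linear function changes by at most $3\delta(1+\|y\|)$, and constant functions remain constant. So the perturbed TLL equals the perturbed $\ell_j$ on $\Omega_j$, and it equals the perturbed zero function outside $\bigcup_j\widehat\Omega_j$. On $\widehat\Omega_j$ it lies between the two. Properties (F1)–(F3) follow. ∎

From here on, "network" may be read as either of the two kinds in Proposition 3.

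## VI. Stability on Open Sets of Weights

**Theorem 1.** *From a machine $\mathcal M$ one can compute, in polynomial time, a network $\theta_0$ and a radius $\delta\ge1/\mathrm{poly}(|\mathcal M|)$ such that:*

- *if $\mathcal M$ is mortal, then the loop (1) is deadbeat for every $\theta\in\mathcal U(\theta_0,\delta)$;*
- *otherwise, the loop is GAS for no $\theta\in\mathcal U(\theta_0,\delta)$.*

*In particular, no algorithm distinguishes these two cases.*

*Proof.* Take the ring program of Proposition 1, with no initial or accepting vertices. Apply Proposition 3 with $\eta=\min\{\varepsilon,10^{-4}\}$, and fix any $\theta$ in the resulting ball.

If $\mathcal M$ is mortal, then Proposition 1(b) excludes infinite loose executions. The loop is deadbeat by Proposition 2(a).

Otherwise, Proposition 1(a) gives an infinite tight execution. By Proposition 2(c), some trajectory stays away from the equilibrium $x^*$. So no equilibrium attracts all trajectories. ∎

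The equilibrium can be placed exactly at the origin by using the controller $\mathcal N_\theta(y)-\mathcal N_\theta(0)$ and halving $\eta$ in the construction. The nonzero entries of $A$, $B$ and $C$ may also vary slightly. After a diagonal change of state coordinates, such a variation only rescales the three outputs, and this is absorbed by the first-layer weights.

The width of the network in Theorem 1 grows with the machine. We can avoid this by storing the machine in the digits of a bias.

**Theorem 2.** *There is a single architecture for which the conclusions of Theorem 1 hold, with $\delta\ge2^{-\mathrm{poly}(|\mathcal M|)}$.*

*Proof.* Code the states of $\mathcal M$ by binary words of a common length. For each edge, form a *macro*: pop the code of its source from stack 1, perform its operation, and push the code of its target so that it can be popped in the same order. An infinite concatenation of macros is consistent exactly when the corresponding edges form a consistent path.

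List the macros in a table $\#m_1\#m_2\cdots\#m_E\#\,\mathtt{end}$, which has $H$ symbols. Code each of the eleven possible symbols by four signs, giving $\varsigma_1,\dots,\varsigma_{4H}\in\{\pm1\}$. Put

$$\zeta=3\sum_{i=1}^{4H}\varsigma_i4^{-i},\qquad W=459(H+1),\qquad\vartheta=1/W.$$

Now consider the following fixed machine. Each edge has an *action* in addition to its operation.

| edge | action | operation |
|---|---|---|
| load → skip | reload | nop |
| skip → skip, one for each symbol other than $\mathtt{end}$ | read that symbol | nop |
| skip → exec | read $\#$ | nop |
| exec → exec, one for each operation $o$ | read $o$ | $o$ |
| exec → load | read $\#$ | nop |

Take its ring program from Proposition 1, and implement the actions in cells 33–35 as follows.

- By default, these cells receive SET$_+$, KEEP and TICK, respectively.
- To reload, apply LOAD to cell 34 and SET$_-$ to cell 35 in the first round of the block.
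- To read a symbol, read its four signs during the first eight rounds of the block. To read a sign $\varsigma$, apply SET$_{-\varsigma}$ to cell 33, and apply READ to cell 34 in the next round.

Cells 1 and 33 receive only SET instructions, so cells 1–32 and cells 33–35 do not influence each other. Proposition 1 therefore still describes cells 1–32.

Only $\zeta$ and $\vartheta$ depend on $\mathcal M$. So Proposition 3, applied with $\eta=\min\{\varepsilon,4^{-W}/100\}$, gives a fixed architecture. By Proposition 2, it suffices to prove two statements for every $\eta$-implementation: an infinite loose execution implies that $\mathcal M$ is not mortal, and if $\mathcal M$ is not mortal then there is an infinite tight execution.

With nominal instructions, after a reload and $j$ correctly read signs, cell 34 holds

$$3\sum_{i>j}\varsigma_i4^{j-i}\in[-1,1].$$

Reading a wrong sign instead gives a value of modulus at least 5. As long as cells 33–35 lie in $[-3,3]$, the deviation $e$ of cell 34 from its nominal value grows in one round to at most $4e+10\eta$. So it is at most $1/10$ for $W$ rounds after a reload. Under the same condition, each TICK raises cell 35 by between $1/(2W)$ and $3/(2W)$.

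Consider an infinite loose execution. Cell 35 stays bounded, so there are infinitely many reloads. After a reload, every sign must be read correctly, since otherwise cell 34 leaves $[-3,3]$. No edge reads $\mathtt{end}$, so the next reload occurs within $W$ rounds. Hence exactly one complete macro is performed between consecutive reloads. By Proposition 1(b), these macros form a consistent sequence, so $\mathcal M$ is not mortal.

Conversely, given an infinite consistent path of $\mathcal M$, perform its macros one per reload, reading the table correctly. Start cells 33–35 at zero. The estimates above keep them in $[-2,2]$, and Proposition 1(a) keeps the other cells in their guards. This execution is tight. ∎

**Corollary 1.** *Fix the plant and the architecture of Theorem 2.*

*(a) Suppose that a procedure takes a rational $\theta$ and never errs about GAS, but may fail to answer. Then there is a tolerance ball in which it answers at no rational point.*

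*(b) Suppose that an algorithm queries the binary digits of the parameters of the fully connected network, and may err or run forever. Then there is a ball in which it decides GAS correctly on at most half of the volume.*

*Proof.* If (a) failed, we could run the procedure in parallel on all rational points of the ball from Theorem 2. Its first answer would decide mortality.

For (b), each halting computation fixes the answer on a dyadic box. If (b) failed, we could enumerate these boxes until one answer covered more than half of the ball. That answer would be correct, and would decide mortality. ∎

A common way to refute global stability is to exhibit a second periodic orbit. The next result shows that this method fails on an open set of weights. Explicit aperiodic Turing machines were constructed in [22]; here an existence argument is enough.

**Corollary 2.** *There is a tolerance ball in which no loop is GAS and no loop has a periodic orbit other than its equilibrium $x^*$.*

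*Proof.* On each stack, a consistent cycle of a machine has the net effect of replacing a top word $a$ by a top word $b$. Its infinite repetition is consistent exactly when, on each stack, one of $a,b$ is a prefix of the other. So the existence of a periodic consistent path is semi-decidable.

Mortality is semi-decidable and undecidable. Hence some machine is not mortal and has no periodic consistent path. Apply Theorem 1 to it. By Propositions 2(a) and 1(b), a periodic orbit other than $x^*$ would yield such a path. ∎

## VII. Reachability on Open Sets of Weights

Let $X_0$ be the fixed box of Section V. Call the loop *safe* if $\llbracket x\rrbracket_1\le450$ on every $X_t$.

**Theorem 3.** *From a machine $\mathcal M$ with an initial and an accepting state, one can compute in polynomial time a network $\theta_0$ and a radius $\delta\ge1/\mathrm{poly}(|\mathcal M|)$ with the following properties. For every $\theta\in\mathcal U(\theta_0,\delta)$, all $X_t$ lie in $[-1,501]^n$, and:*

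- *if $\mathcal M$ does not accept, then $\llbracket x\rrbracket_1\le400$ on every $X_t$;*
- *if $\mathcal M$ accepts in $k$ steps, then some $X_t$ with $t\le48195(k+2)$ contains a point with $\llbracket x\rrbracket_1\ge499$.*

*Proof.* Add a new state with a nop edge to the initial state, and add a nop loop at the accepting state. In the ring program of Proposition 1, mark the first layer of the new edge's block as initial, and the first layer of the loop's block as accepting. Apply Proposition 3 with $\eta=\min\{\varepsilon,10^{-4}\}$. The bound on $X_t$ follows from the range of a faithful controller.

If some reachable point has first coordinate above 400, then Propositions 2(b) and 1(b) give a consistent path from the initial state to the accepting state.

Conversely, extend an accepting path of length $k$ by the two new edges. Take its tight execution from Proposition 1(a), and stop after the second round of the last block. It has $L\le459(k+2)$ rounds. Proposition 2(d) gives the required point by time $3pL\le48195(k+2)$. ∎

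**Corollary 3.**

*(a) For every sound and effectively checkable class of safety certificates, there is a tolerance ball in which every loop is safe and no rational member has a certificate.*

*(b) Suppose that the parameters of a network are perturbed by efficiently samplable rational noise supported in the tolerance ball of radius $\delta$. Unless NP ⊆ BPP, no algorithm returns $49$-bounding boxes of $X_1,\dots,X_T$ for every nominal network, with probability at least $2/3$, in time polynomial in the network's encoding length, $T$ and $1/\delta$.*

*Proof.* If (a) failed, we could search all rational members of the ball in Theorem 3, and all certificates for them. This would semi-decide non-acceptance, which is impossible.

For (b), reduce an instance of an NP-complete problem to a machine that accepts in polynomially many steps or not at all. Apply Theorem 3 and sample the noise. Both $T$ and $1/\delta$ are polynomial. For a positive instance, some bounding box has upper endpoint at least 499 in its first coordinate. For a negative instance, all of these endpoints are below 449. The algorithm would therefore decide the instance in randomized polynomial time. ∎

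In particular, unless NP ⊆ BPP, the one-step polynomial bounds of [1] have no counterpart that is also polynomial in the horizon, even for a fixed plant, a constant accuracy and randomly perturbed TLL parameters.

## VIII. Conclusions

We showed that undecidability of closed-loop NN verification occupies open sets of weights. For one fixed plant and one fully connected architecture, no algorithm decides global stability for almost all parameters. For networks of growing width, stability and safety remain undecidable, and bounded-time reachability remains NP-hard, under inverse-polynomial perturbations. A verifier that is complete for typical weights must therefore restrict the plant or the controller, or assume robustness to time-varying noise.

The construction uses two kinds of exact structure. The plant hides most of its state from the controller, and the controller is exactly constant on some open sets. Deep ReLU NNs retain the second property under all small parameter changes, whereas TLL NNs retain it when their zero weights are kept. Our results do not cover perturbations of the zero entries of $(A,B,C)$, fully connected networks that read the entire state, or perturbations of the zero weights of a TLL. Whether verification is decidable for almost all parameters in those settings remains open.
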